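# An integrality theorem for the resource trade-offs of a quantum channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Collins–Popescu analogy pairs quantum communication with private communication, and entanglement with secret key. We exhibit an arithmetic obstruction to this analogy. The private dynamic capacity region of a channel can approach that of a noiseless private channel of any nonnegative rate. The quantum dynamic capacity region can approach that of a noiseless quantum channel only at the rates $\log d$, with $d$ an integer. More precisely, if the quantum capacity of a finite-dimensional channel is within $\epsilon$ of its entanglement-assisted quantum capacity, then it is within $\delta$ of some $\log d$, where $\delta\to0$ as $\epsilon\to0$, uniformly over all channels and dimensions. If the assisted capacity also stays bounded, then a single use of the channel transmits a $d$-level system with vanishing error. The proof assumes no additivity property, but it relies on compactness and gives no rate of convergence. For weak channels we obtain an explicit bound: an entanglement-assisted classical capacity $c\le1/2$ forces the quantum and private capacities to be at most $4c^2\log(2/c)$.

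## 1 Introduction

A recurring lesson of information theory is that an imperfect resource can be worth a fractional number of perfect ones. A classical channel of capacity $t$ yields $t$ noiseless bits per use, and $t$ noiseless bits per use simulate it when shared randomness is free [1]. A pure state with entropy of entanglement $t$ is likewise interchangeable with $t$ ebits [2]. In both cases $t$ can be any nonnegative real number.

Collins and Popescu proposed a dictionary in which classical bits, qubits, and ebits correspond to public bits, private bits, and secret key [3]. Wilde and Hsieh turned it into a comparison of two capacity regions of a quantum channel, the private dynamic region [4] and the quantum dynamic region [5]. They traced the difference between the two formulas to the noiseless protocols, chiefly to the absence of a private version of super-dense coding.

In this article, we ask which channels have the simplest region possible, that of a noiseless channel of rate $t$. On the private side such channels exist for every $t$, to any desired accuracy. We obtain them by modifying a construction of Leung, Li, Smith, and Smolin [6]. On the quantum side, such a channel must have quantum capacity $Q$ and entanglement-assisted quantum capacity $Q_E$ both close to $t$. The quantum reverse Shannon theorem identifies $Q_E$ with the qubit cost of simulating the channel when entanglement is free [7]. So we are asking for a channel that both yields and costs $t$ qubits.

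Our main result is that this is possible only when $2^t$ is an integer, even approximately and even with arbitrarily large inputs and outputs. For example, there is a universal $\epsilon_0>0$ such that no channel satisfies
$$\tfrac12-\epsilon_0\le Q\le Q_E\le\tfrac12+\epsilon_0 .$$
The underlying theorem is a rigidity statement. Suppose that a channel has bounded assisted capacity, and that an unassisted code for bits and qubits nearly attains it. Then a single channel use contains an almost noiseless subsystem, essentially large enough to carry the qubit rate of the code.

The closest earlier results concern exact equalities or dimensions given in advance. Shirokov studied the channels whose Holevo and entanglement-assisted classical capacities coincide [8]. Winter and Yang showed that no helper channel activates a noisy channel into a noiseless one [9]. Leditzky, Leung, and Smith found the capacities of channels near the identity to leading orders [10], and the quantum capacity is now known to be single-letter in a dimension-dependent neighborhood of the identity [11].

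Our hypothesis mentions no dimension, and this creates two difficulties. First, the quantum capacity is regularized, and no fixed number of channel uses suffices even to detect it [12]. Second, near-equality of the capacities leads to approximate quantum Markov chains. Exact Markov chains have a rigid structure [13], but in large dimension approximate ones can be far from every exact one [14].

The paper is organized as follows. Section 2 collects definitions, and Section 3 states the integrality theorem. Sections 4–6 prove it. Section 7 constructs the fractional private channels and proves the explicit bound for weak channels. We end with some open problems. Three auxiliary lemmas are proved in the appendix.

## 2 Definitions and notation

All quantum systems are finite-dimensional, logarithms are base two, and $H_2$ is the binary entropy. A channel $\mathcal N^{A'\to B}$ has an isometric extension $U_{\mathcal N}^{A'\to BE}$ and a complementary channel $\mathcal N^c$ to Eve's system $E$. Its classical, private, and quantum capacities are $C(\mathcal N)$, $P(\mathcal N)$, and $Q(\mathcal N)$. The private capacity is the supremum of $\frac1n[I(U;B^n)-I(U;E^n)]$ over $n$ and over input ensembles with classical label $U$. The quantum capacity is at least the coherent information of any input state [15].

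The entanglement-assisted classical capacity $C_E(\mathcal N)$ is the least number such that
$$I(O;B)\le C_E(\mathcal N)\tag{1}$$
for every system $O$ and every input state on $OA'$ [1]. The entanglement-assisted quantum capacity is $Q_E(\mathcal N)=C_E(\mathcal N)/2$.

The quantum dynamic capacity region $\mathcal C_{\rm CQE}(\mathcal N)$ consists of the achievable net rates $(C,Q,E)$ of bits, qubits, and ebits. By [5], it is the closure of the set of triples that satisfy
$$\begin{aligned}n(C+2Q)&\le I(A_0X;B^n),\\ n(Q+E)&\le I(A_0\rangle B^nX),\\ n(C+Q+E)&\le I(X;B^n)+I(A_0\rangle B^nX)\end{aligned}\tag{2}$$
for some $n$ and some ensemble of pure input states $\phi_x^{A_0A'^n}$ with label $X$. For such ensembles,
$$2I(A_0\rangle B^nX)=I(A_0;B^n|X)-I(A_0;E^n|X).\tag{3}$$

The private dynamic capacity region $\mathcal C_{\rm RPS}(\mathcal N)$ consists of the achievable net rates $(R,P,S)$ of public bits, private bits, and secret key [4]. Each region is stable under addition of its unit resource cone:
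$$\begin{aligned}\mathcal U_{\rm CQE}&=\{C+2Q\le0,\ \ Q+E\le0,\ \ C+Q+E\le0\},\\ \mathcal U_{\rm RPS}&=\{R+P\le0,\ \ P+S\le0,\ \ R+P+S\le0\}.\end{aligned}$$
The suprema of these three linear forms over $\mathcal C_{\rm CQE}(\mathcal N)$ are $C_E(\mathcal N)$, $Q(\mathcal N)$, and $C(\mathcal N)$. Over $\mathcal C_{\rm RPS}(\mathcal N)$ they are $C(\mathcal N)$, $P(\mathcal N)$, and $C(\mathcal N)$ [4, 5].

We use the Alicki–Fannes inequality in Winter's form [16]. If $\frac12\|\rho-\sigma\|_1\le\delta\le1$, then
$$|H(F|O)_\rho-H(F|O)_\sigma|\le2\delta\log|F|+g(\delta),\qquad g(\delta)\equiv(1+\delta)H_2\!\left(\tfrac{\delta}{1+\delta}\right)\le2.\tag{4}$$
We also use the telescoping identity [17]
$$I(U;B^n|X)-I(U;E^n|X)=\sum_{j=1}^n\big[I(U;B_j|XB_{<j}E_{>j})-I(U;E_j|XB_{<j}E_{>j})\big],\tag{5}$$
and the following consequence of the chain rule:
$$I(U;B|WX)-I(U;B|W)=I(X;B|UW)-I(X;B|W).\tag{6}$$
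Our first lemma is a continuity bound in which the assisted capacity replaces the dimension.

**Lemma 1.** *If two states on $UWA'$ satisfy $\frac12\|\rho-\sigma\|_1=\delta$, then the values of $I(U;B|W)$ on $\mathcal N(\rho)$ and $\mathcal N(\sigma)$ differ by at most $\delta\,C_E(\mathcal N)+2g(\delta)$.*

## 3 The integrality theorem

Every achievable triple satisfies $C+2Q\le C_E(\mathcal N)$. The theorem concerns triples that nearly attain this bound without entanglement.

**Theorem 1 (Integrality).** *For all $L,\delta>0$ there is an $\epsilon>0$ with the following property. Let $\mathcal N$ be a channel of any finite input and output dimensions with $C_E(\mathcal N)\le L$. Suppose that $(C,Q,0)\in\mathcal C_{\rm CQE}(\mathcal N)$, that $Q\ge0$, and that*
$$C+2Q\ge C_E(\mathcal N)-\epsilon .$$
*Then there are an integer $d\ge1$, an encoding $\mathcal E$, and a decoding $\mathcal D$ such that*
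$$Q-\delta\le\log d\le Q(\mathcal N)+\delta,\qquad\|\mathcal D\circ\mathcal N\circ\mathcal E-\mathrm{id}_d\|_\diamond\le\delta.\tag{7}$$

The numerical consequences need no bound on $C_E$.

**Corollary 1.** *For every $\delta>0$ there is an $\epsilon>0$ such that every channel with $Q_E(\mathcal N)-Q(\mathcal N)\le\epsilon$ satisfies $|Q(\mathcal N)-\log d|\le\delta$ for some integer $d\ge1$.*

*Proof.* The gaps between consecutive numbers $\log d$ tend to zero, so the claim is automatic when $Q(\mathcal N)$ exceeds some $Q_0(\delta)$. Otherwise we take $\epsilon\le1$ and apply Theorem 1 to $(0,Q(\mathcal N),0)$ with $L=2Q_0+2$. ∎

**Corollary 2.** *Let $c,t\ge0$. The set $(c,t,0)+\mathcal U_{\rm CQE}$ is a Hausdorff limit of quantum dynamic capacity regions if and only if $2^t$ is an integer.*

*Proof.* Suppose that it is the limit of $\mathcal C_{\rm CQE}(\mathcal N_k)$ and that $t>0$. Then $C_E(\mathcal N_k)\to c+2t$ and $Q(\mathcal N_k)\to t$. The regions contain points $(C_k,Q_k,E_k)\to(c,t,0)$, and hence also the points $(C_k,Q_k-|E_k|,0)$. Theorem 1 gives integers $d_k$ with $\log d_k\to t$.

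Conversely, tensor $\mathrm{id}_d$ with a classical channel of capacity $c$. The result achieves $(c,\log d,0)$, and its capacities $C_E$, $Q$, and $C$ are $c+2\log d$, $\log d$, and $c+\log d$. ∎

We prove Theorem 1 by contradiction. If it fails for some $L$ and $\delta$, then there are channels $\mathcal N_k$ and achievable triples $(C_k,Q_k,0)$ with $Q_k\ge0$ such that
$$C_E(\mathcal N_k)\le L,\qquad C_E(\mathcal N_k)-C_k-2Q_k\to0,$$
and (7) fails for every $k$. We fix such a sequence throughout Sections 4–6 and suppress the index $k$.

Limits are taken along a fixed free ultrafilter, so that every bounded sequence of numbers converges. A sequence of operators is *bounded* if its operator norms are bounded in $k$. The symbol $\approx$ means that the difference tends to zero, in norm for vectors and in trace norm for operators.

The proof has three parts:

1. We reduce the multi-letter hypothesis to four conditions on a single channel use.
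2. We show that the canonical purification of the output is close to a vector of some fixed Schmidt rank $r$, with $\log r\ge2\lim Q_k$.
3. We show that its Schmidt vectors carry a full matrix algebra, so that $r=d^2$, and we build a $d$-dimensional code from this algebra.

## 4 Reduction to a single channel use

Let $I_M(A;E)$ be the supremum of $I(A;Y)$ over all measurements on $E$ with outcome $Y$. The next lemma uses the wringing method of Dueck and Ahlswede [18], with measured conditioning systems as in the work of Brandão and Harrow [19].

**Lemma 2.** *There are pure input states $\phi^{AWKA'}$ whose images $\psi^{AWKBE}$ under $U_{\mathcal N}$ satisfy*
$$I(WK;B|A)\to0,\tag{8}$$
$$I_M(A;E)\to0,\tag{9}$$
$$I(A;E|W)\to0,\tag{10}$$
$$\lim I(A;B|W)\ge2\lim Q_k.\tag{11}$$

*Proof.* Write $\gamma=C_E(\mathcal N)$. Choose positive numbers $\epsilon\to0$ with $\gamma-C-2Q\le\epsilon$, and put $\theta=\sqrt\epsilon$. Choose $n$ and an ensemble that satisfy (2), with $E=0$, up to an error $n\epsilon$ in each line. By (1) and the chain rule, $I(A_0X;B^n)\le n\gamma$. Hence (3) gives
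$$I(A_0;E^n|X)=I(A_0X;B^n)-I(X;B^n)-2I(A_0\rangle B^nX)\le3n\epsilon.\tag{12}$$
For every ordering of the channel uses, the numbers $\delta_j\equiv\gamma-I(A_0XB_{<j};B_j)$ are nonnegative and satisfy
$$\sum_j\delta_j\le n\gamma-I(A_0X;B^n)\le2n\epsilon.\tag{13}$$

We first move a few outputs to the reference. Start with $T=\emptyset$. While some $j\notin T$ has $I(A_0XB_T;B_j)<\gamma-\theta$, add it to $T$. List the elements of $T$ first, in the order of selection. Then (13) gives $|T|\le2n\theta$. With $A\equiv A_0B_T$, we have
$$I(AX;B_j)\ge\gamma-\theta\qquad\text{for all }j\notin T.\tag{14}$$
Moreover,
$$\begin{aligned}I(A;E_{T^c}|X)&=I(A_0;E_{T^c}|X)+\sum_{j\in T}I(B_j;E_{T^c}|A_0XB_{<j})\\&\le3n\epsilon+\sum_{j\in T}\delta_j\\&\le5n\epsilon.\end{aligned}\tag{15}$$
The equality is the chain rule. The first inequality uses (12) and (1), and the second uses (13).

We next measure a few environments. Start with $Z=X$. Suppose that some unmeasured $E_j$ with $j\notin T$ admits a measurement, possibly depending on $Z$, whose outcome $Y$ has $I(A;Y|Z)>\theta$. Perform it, append $Y$ to $Z$, and repeat. By (15), this stops after at most $5n\theta$ steps.

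Let $V$ be the set of positions that are neither in $T$ nor measured, so that $|V|\ge n(1-7\theta)$. Place $V$ after $T$ and the measured positions last. For $j\in V$, let $W_j$ consist of the systems $E_i$ with $i\in V$ and $i>j$. For each $j\in V$ and each value $z$ of $Z$, let $K$ purify the conditional state on $AW_jA'_j$.

We estimate the four quantities for uniformly random $j\in V$ and random $z$. The mean of $I(W_jK;B_j|A)$ is at most $\theta$, by (14) and (1). The mean of $I_M(A;E_j)$ is at most $\theta$, by the stopping rule. The chain rule and (15) give
$$\sum_{j\in V}I(A;E_j|W_jZ)=I(A;E_V|Z)\le5n\epsilon,$$
so the mean of $I(A;E_j|W_j)$ is also at most $\theta$ once $\theta\le1/12$.

For the last quantity, we have
$$\begin{aligned}2n(Q-\epsilon)&\le\sum_{j=1}^nI(A_0;B_j|XB_{<j}E_{>j})\\&\le\sum_{j=1}^n\big[\gamma-I(XE_{>j};B_j)\big]\\&\le n\gamma-\sum_{j\in V}I(W_jZ;B_j).\end{aligned}$$
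The first inequality comes from (2), (3), and (5). The second comes from (1). The third holds because $W_jZ$ is obtained by processing $XE_{>j}$. By (14),
$$I(A;B_j|W_jZ)\ge\gamma-\theta-I(W_jZ;B_j).$$
The mean of $I(A;B_j|W_j)$ is therefore at least $2Q-2\epsilon-\theta-7\theta L$.

The sum of the first three quantities exceeds $\sqrt\theta$ with probability at most $3\sqrt\theta$, and the fourth always lies in $[0,L]$. So some pair $(j,z)$ makes the first three at most $\sqrt\theta$ and the fourth at least $2Q-o(1)$. ∎

## 5 The rank of the canonical purification

Let $R\equiv AWK$, and write $\rho_R$, $\rho_{RB}$, and so on for the marginals of $\psi$. We identify an operator $\zeta$ on $R$ with the vector $|\zeta\rangle=\sum_{i,j}\zeta_{ij}|i\rangle|j\rangle$ in $R\bar R$, where $\bar R$ is a copy of $R$. Put $\Omega\equiv|\rho_R^{1/2}\rangle$.

We restrict the channel to the support of $\phi^{A'}$, which does not increase $C_E$. We can then regard its input as a subspace of $\bar R$, with $\phi=\Omega$. We write $\langle a\rangle$ for $\langle\Omega|a|\Omega\rangle$.

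If the operators $\zeta_i$ are Hermitian, then the marginals of $\sum_i|\zeta_i\rangle|i\rangle^F$ on $R$ and on $\bar R$ are transposes of each other. Any pure state of this form therefore satisfies
$$H(F|R)=H(F|\bar R)=0.\tag{16}$$

Our main object is the canonical purification $\Xi\equiv|\rho_{RB}^{1/2}\rangle$ on $R\bar RG$, where $G\equiv B\bar B$. Its entanglement between $R\bar R$ and $G$ is known as the reflected entropy [20]. A Schmidt decomposition over the real spaces of Hermitian operators gives
$$\Xi=\sum_\alpha\xi_\alpha\otimes\eta_\alpha,\qquad\langle\xi_\alpha|\xi_\beta\rangle=p_\alpha\delta_{\alpha\beta},\qquad p_1\ge p_2\ge\cdots.\tag{17}$$
Here the $\eta_\alpha$ form an orthonormal basis of $G$, and all $\xi_\alpha$ and $\eta_\alpha$ correspond to Hermitian operators. The vectors $\Xi$ and $\Omega$ have the same marginal on $R$, and also the same marginal on $\bar R$. Since $\Xi$ and $\psi$ both purify $\rho_{RB}$, a channel from $E$ to $\bar R$ takes $\psi^{RE}$ to $\Xi^{R\bar R}$.

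Condition (9) has two consequences. Let $\mathcal M^{E\to FS}$ be completely positive and trace non-increasing, with $S$ classical and $F$ of fixed dimension. Then
$$\mathcal M(\psi^{AE})\approx\rho_A\otimes\mathcal M(\rho_E).\tag{18}$$
Indeed, Pinsker's inequality gives this after any measurement of $F$, and a fixed finite set of measurements determines an operator on $F$. Measuring arbitrary Hermitian contractions on $E$ shows in the same way that, for bounded $a$ on $A$,
$$\mathrm{Tr}_A\{a\,\psi^{AE}\}\approx\langle a\rangle\rho_E.\tag{19}$$

We need two more tools, both proved in the appendix. The first uses (8) to produce $\Xi$ from $\Omega$ by acting on $A$ alone.

**Lemma 3.** *There are operators $x_\alpha$ on $A$ with $\sum_\alpha x_\alpha^\dagger x_\alpha\le I$ and $\sum_\alpha\|x_\alpha\Omega-\xi_\alpha\|^2\to0$. Moreover, the marginals of $\Xi$ and $|\rho_{AB}^{1/2}\rangle$ on $AG$ are at vanishing trace distance.*

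The second says that, with constant probability, Eve can act as though she held the whole input.

**Lemma 4.** *For all $L,\beta>0$ there is an integer $N$ with the following property. Let $\psi^{RBE}$ be pure with $I(R;B)\le L$, and let $\tau^{RG}$ be a state with $\tau^R=\psi^R$. Then there are a channel $\Lambda^{E\to G}$ and a state $\tilde\tau^{RG}$ such that $\|\tilde\tau-\tau\|_1\le\beta$ and $\tilde\tau\le N\Lambda(\psi^{RE})$.*

The next lemma converts the bound on $C_E$ into a bound on a dimension.

**Lemma 5.** *Fix $m$, and let $a_1,\dots,a_m$ be bounded operators on $A$ with $\langle a_i^\dagger a_j\rangle\to\delta_{ij}$. Send the state*
$$\Theta\propto\sum_{i=1}^m|i\rangle^F\otimes a_i\Omega\tag{20}$$
*through the channel. Then $H(F|RB)\to-\log m$. If also $a_i\Omega\approx|\zeta_i\rangle$ with each $\zeta_i$ Hermitian, then $m\le2^L$.*

*Proof.* The blocks of the output state on $FE$ are proportional to $\mathrm{Tr}_A\{a_j^\dagger a_i\psi^{AE}\}$. By (19), this state approaches $(I/m)\otimes\rho_E$. Purity and (4) give $H(F|RB)=-H(F|E)\to-\log m$. Under the additional assumption, (16) and (4) give $H(F|R)\to0$. Hence
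$$L\ge I(FR;B)\ge H(F|R)-H(F|RB)\to\log m.\qquad∎$$

Let $r$ be the number of indices $\alpha$ with $\lim p_\alpha>0$. Applying Lemma 5 to the operators $x_\alpha/\sqrt{p_\alpha}$ shows that $r\le2^L$. We must still exclude the possibility that many small Schmidt coefficients carry a positive total weight.

**Lemma 6.** *The weight $w\equiv\sum_{\alpha>r}p_\alpha$ tends to zero.*

*Proof.* Suppose that $w\to w_*>0$, and fix an integer $m$. Let $\mathcal S$ be the set of sign arrays $s=(s_{i\alpha})$ with $1\le i\le m$ and $\alpha>r$. Define $\mathcal J^{G\to FS}$ by the Kraus operators
$$\frac1{\sqrt{m|\mathcal S|}}\,|s\rangle^S\otimes\sum_{i=1}^m\sum_{\alpha>r}s_{i\alpha}|i\rangle^F\langle\eta_\alpha|,\qquad s\in\mathcal S .$$
Averaging over the signs shows that $\mathcal J^\dagger(I)$ is the projector onto the span of the $\eta_\alpha$ with $\alpha>r$. So $\mathcal J$ is trace non-increasing, and $\kappa\equiv\mathcal J(\Xi^{AG})/w$ is a state in which $S$ is uniform.

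We first compute the correlation in $\kappa$. Given $s$, the state of $F$ has entries $(mw)^{-1}\sum_{\alpha>r}s_{i\alpha}s_{j\alpha}p_\alpha$. The off-diagonal entries have mean square at most $p_{r+1}/(m^2w)$, which tends to zero. Hence $H(F|S)_\kappa\to\log m$.

If we apply $\mathcal J$ to $|\rho_{AB}^{1/2}\rangle$ instead, then each conditional state has the form required for (16), with $A$ in place of $R$. Lemma 3 and (4) thus give $H(F|AS)_\kappa\to0$. It follows that
$$I(A;F|S)_\kappa\to\log m.\tag{21}$$

We now bound the same quantity from above. Apply Lemma 4 to $\tau=\Xi^{RG}$ with $\beta=w_*/8$. The resulting $N$ depends on neither $k$ nor $m$. By (18),
$$\mathcal J(\tilde\tau^{AG})\le\nu\equiv N\mathcal J\Lambda(\psi^{AE})\approx\nu'\equiv N\rho_A\otimes\mathcal J\Lambda(\rho_E).$$
Write $\mathcal J(\tilde\tau^{AG})=\nu^{1/2}T\nu^{1/2}$ with $0\le T\le I$, and put $\mu=\nu'^{1/2}T\nu'^{1/2}$. Then $\mu\le\nu'$. Also $\mu\approx\mathcal J(\tilde\tau^{AG})$, because $\|\nu^{1/2}-\nu'^{1/2}\|_2^2\le\|\nu-\nu'\|_1$. Hence $\|\mu-w\kappa\|_1\le w_*/8+o(1)$.

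The state $\kappa'=\mu/\mathrm{Tr}\,\mu$ therefore satisfies $\frac12\|\kappa'-\kappa\|_1\le\frac18+o(1)$. It is also at most $2N/w_*$ times a product state on $A$ and $FS$, so that
$$I(A;F|S)_{\kappa'}\le I(A;FS)_{\kappa'}\le\log(2N/w_*).$$
Applying (4) to $H(F|S)$ and $H(F|AS)$ and comparing with (21), we obtain
$$\log m\le\log(2N/w_*)+\tfrac12\log m+4 .$$
This is false for large $m$. ∎

**Lemma 7.** *The rank satisfies $\log r\ge2\lim Q_k$.*

*Proof.* Let $G_0$ be the span of $\eta_1,\dots,\eta_r$. Apply to $\Xi$ the channel on $G$ that projects onto $G_0$ and prepares a fixed state of $G_0$ if the projection fails. Call the result $\Xi_1$. It has the same marginal on $R\bar R$ as $\Xi$, and $\Xi_1\approx\Xi$ by Lemma 6.

Since $\Xi$ and $\Omega$ purify the same state, some channel from $\bar RG$ to the input of $\mathcal N$ takes $\Xi$ to $\Omega$. It takes $\Xi_1$ to a state that approaches $\Omega$. We thus have
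$$\begin{aligned}I(A;B|W)_\psi&\le I(A;\bar RG_0|W)_{\Xi_1}+o(1)\\&=I(A;\bar R|W)_\Xi+I(A;G_0|\bar RW)_{\Xi_1}+o(1)\\&\le I(A;E|W)_\psi+H(G_0|\bar R)_{\Xi_1}+\log r+o(1)\\&=\log r+o(1).\end{aligned}$$
The first inequality uses Lemma 1 and data processing. The first equality is the chain rule. The second inequality holds because Eve can produce $\bar R$, because conditioning does not increase entropy, and because $H(G_0|A\bar RW)\ge-\log r$. The last equality uses (10), together with (16) and (4) for the normalization of $\sum_{\alpha\le r}\xi_\alpha\otimes\eta_\alpha$. The lemma now follows from (11). ∎

## 6 Construction of the noiseless subsystem

Let $\mathcal H$ be the ultraproduct of the spaces $R\bar R$. Its elements are bounded sequences of vectors modulo those that tend to zero, and its inner product is the limit of the inner products. Bounded sequences of operators on $A$, $R$, and $\bar R$ act on $\mathcal H$ as $*$-algebras $\mathfrak A\subseteq\mathfrak R$ and $\bar{\mathfrak R}$. The algebras $\mathfrak R$ and $\bar{\mathfrak R}$ commute. The antiunitary involution $J|\zeta\rangle=|\zeta^\dagger\rangle$ exchanges them and fixes $\Omega$ and every $\xi_\alpha$.

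From now on $\alpha$ runs from $1$ to $r$. Put $y_\alpha=Jx_\alpha J$. Lemma 3 gives $x_\alpha\Omega=\xi_\alpha=y_\alpha\Omega$ in $\mathcal H$, and therefore
$$x_{\alpha_1}\cdots x_{\alpha_l}\Omega=y_{\alpha_l}\cdots y_{\alpha_1}\Omega=Jx_{\alpha_l}\cdots x_{\alpha_1}\Omega .$$
Let $\mathcal H_0$ be the span of these vectors over all $l\ge0$. It is invariant under $J$ and under all $x_\alpha$ and $y_\alpha$. Let $\mathcal A$ and $\mathcal B$ be the unital algebras generated by the restrictions to $\mathcal H_0$ of the $x_\alpha$ and of the $y_\alpha$, respectively. We do not yet know that they are closed under adjoints.

**Lemma 8.** *There is an integer $d$ with $r=d^2$ and a unitary identification $\mathcal H_0\cong\mathbb C^d\otimes\mathbb C^d$ under which $\mathcal A=M_d\otimes I$ and $\mathcal B=I\otimes M_d$. The compression to $\mathcal H_0$ of every element of $\mathfrak R$ lies in $\mathcal A$.*

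*Proof.* The space $\mathcal H_0$ is spanned by $J$-invariant vectors. These have real inner products, so orthonormalizing them preserves $J$-invariance. Lemma 5 then gives $D\equiv\dim\mathcal H_0\le2^L$.

We need two identities. By Lemma 6, the positive contraction $\sum_\alpha x_\alpha^\dagger x_\alpha$ has expectation one in $\Omega$, so it fixes $\Omega$. It commutes with the $y_\alpha$, and hence
$$\sum_\alpha x_\alpha^\dagger x_\alpha\zeta=\zeta\qquad(\zeta\in\mathcal H_0).\tag{22}$$
Since Eve can produce $\bar R$ in the state $\Xi$, equation (19) and Lemma 6 give
$$\sum_\alpha\langle\xi_\alpha|ac|\xi_\alpha\rangle=\langle a\rangle\langle c\rangle\qquad(a\in\mathfrak A,\ c\in\bar{\mathfrak R}).\tag{23}$$

The algebras $\mathcal A$ and $\mathcal B$ commute, and $\mathcal A\Omega=\mathcal B\Omega=\mathcal H_0$. An operator on $\mathcal H_0$ that commutes with one of them is determined by its value on $\Omega$. So each is the commutant of the other, and evaluation at $\Omega$ maps each bijectively onto $\mathcal H_0$.

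Let $a_i$ be polynomials in the $x_\alpha$, and let $b_i$ be polynomials in the $y_\alpha$. Then (23) gives
$$\sum_\alpha\Big\|\sum_ia_ib_i\xi_\alpha\Big\|^2=\sum_{i,j}\langle a_i^\dagger a_j\rangle\langle b_i^\dagger b_j\rangle=\Big\|\sum_ia_i\Omega\otimes b_i\Omega\Big\|^2 .$$
Thus multiplication $\mathcal A\otimes\mathcal B\to\mathrm{End}(\mathcal H_0)$ is injective. It is bijective, because both spaces have dimension $D^2$. The same identity now shows that no nonzero operator on $\mathcal H_0$ annihilates every $\xi_\alpha$. So the $\xi_\alpha$ span $\mathcal H_0$, and $r=D$.

For closure under adjoints we use a standard argument about fixed points of channels [24]. Let $m_\alpha$ be the restriction of $x_\alpha$ to $\mathcal H_0$, and define on $\mathrm{End}(\mathcal H_0)$
$$\Phi(T)=\sum_\alpha m_\alpha^\dagger Tm_\alpha,\qquad\chi(T)=\sum_\alpha\langle\xi_\alpha|T|\xi_\alpha\rangle .$$
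The state $\chi$ is faithful, and $\Phi$ is unital by (22). For polynomials $a$ and $b$ as above, (23) gives
$$\chi(\Phi(ab))=\Big\langle\sum_\alpha x_\alpha^\dagger ax_\alpha\Big\rangle\langle b\rangle=\langle a\rangle\langle b\rangle=\chi(ab).$$
These products span $\mathrm{End}(\mathcal H_0)$, so $\chi\circ\Phi=\chi$.

Let $\hat c$ be the compression to $\mathcal H_0$ of some $c\in\bar{\mathfrak R}$. Since $c$ commutes with the $x_\alpha$ and their adjoints, (22) gives $\Phi(\hat c)=\hat c$. Therefore
$$\sum_\alpha\chi\big([\hat c,m_\alpha]^\dagger[\hat c,m_\alpha]\big)=\chi\big(\Phi(\hat c^\dagger\hat c)-\hat c^\dagger\hat c\big)=0 .$$
So $\hat c$ commutes with $\mathcal A$ and lies in $\mathcal B$. Hence $\mathcal B$ is exactly the set of compressions of $\bar{\mathfrak R}$, which is closed under adjoints. Conjugation by $J$ gives the same statement for $\mathcal A$ and $\mathfrak R$.

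The two algebras are thus commuting $*$-algebras of equal dimension that generate $\mathrm{End}(\mathcal H_0)$. Their centers are trivial, and the stated form follows. ∎

*Proof of Theorem 1.* Fix a unit vector $u\in\mathbb C^d$ and put $\zeta_i=u\otimes|i\rangle$ for $1\le i\le d$. Write $\zeta_i=a_i\Omega$, where $a_i$ is a polynomial in the $x_\alpha$. Then $a_i\mathcal H_0=a_i\mathcal B\Omega=\mathcal B\zeta_i$ is the span of $\zeta_1,\dots,\zeta_d$.

We return to the finite-dimensional systems and represent $\zeta_i$ by $a_i\Omega$. By Lemma 8, $\langle\zeta_i|a|\zeta_j\rangle-\delta_{ij}\langle\zeta_1|a|\zeta_1\rangle\to0$ for every bounded $a$ on $R$. Equivalently,
$$\mathrm{Tr}_{\bar R}|\zeta_j\rangle\langle\zeta_i|\approx\delta_{ij}\,\mathrm{Tr}_{\bar R}|\zeta_1\rangle\langle\zeta_1|.\tag{24}$$

Send the state $\Theta$ of (20), built from these $a_i$, through the channel. Because $\psi$ and $\Xi$ agree on $RB$, the output on $FRB$ is proportional to the marginal of
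$$\sum_i|i\rangle^F\otimes a_i\Xi\approx\sum_i\sum_{\alpha\le r}|i\rangle^F\otimes a_i\xi_\alpha\otimes\eta_\alpha\approx\sum_j\zeta_j\otimes v_j ,$$
for some bounded vectors $v_j$ in $FG$. By (24), this marginal approaches a product of a state on $R$ and a state on $FB$. Then (4) and Lemma 5 give
$$\lim I(F\rangle B)=-\lim H(F|RB)=\log d .$$

Coherent information is convex in the state. So some pure component of $\Theta^{F\bar R}$ also has $I(F\rangle B)\to\log d$, and $Q(\mathcal N)\ge\log d-o(1)$. For this pure input, $H(F)\to\log d$ and $I(F;E)=H(F)-I(F\rangle B)\to0$.

The first limit says that the input approaches a maximally entangled state with one half isometrically encoded. The second gives, by Pinsker's inequality and Uhlmann's theorem, a decoding whose entanglement fidelity tends to one [25]. Since $d$ is fixed, the error in diamond norm tends to zero as well.

Finally, Lemma 7 gives $\log d=\frac12\log r\ge\lim Q_k$. Thus (7) holds for some $k$, contrary to the choice of the sequence. ∎

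## 7 Comparison with the private dynamic capacity region

### 7.1 Fractional private channels

The private counterpart of $Q_E$ is the private capacity with unlimited secret key, which equals $C$. The counterpart of the condition $Q\approx Q_E$ is therefore $P\approx C$. We now show that this condition does not restrict the rate. The construction uses a shield system [26]. It adds noise to a variant of the channel in [6], and the collision estimate is adapted from that paper.

**Theorem 2.** *For all $t\ge0$ and $\delta>0$ there is a channel with $t\le P(\mathcal N)\le C(\mathcal N)\le t+\delta$. For this channel,*
$$(0,t,0)+\mathcal U_{\rm RPS}\subseteq\mathcal C_{\rm RPS}(\mathcal N)\subseteq(0,t+\delta,0)+\mathcal U_{\rm RPS}.$$

*Proof.* Choose $d$ and a distribution $q$ on $\mathbb Z_d$ with $\log d-H(q)=t$. The input consists of a data register of dimension $d$ and a shield of dimension $D$, a power of two. The channel draws independent uniformly random signed Pauli operators $V_0,\dots,V_{d-1}$ on the shield and announces them to Bob and Eve. It then applies the isometry
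$$|j\rangle|\varphi\rangle\mapsto\sum_e\sqrt{q(e)}\,|j+e\rangle^{B'}\otimes V_j|\varphi\rangle\otimes|e\rangle .$$
Bob receives $B'$, and Eve receives the other two registers. If Alice sends a uniformly random $j$ with a maximally mixed shield, then Bob gains $t$ bits and Eve's state does not depend on $j$. Hence $P(\mathcal N)\ge t$.

Now take an ensemble of pure inputs to $n$ uses, with label $X$, and let $V$ denote all the announced operators. Since $V$ is independent of $X$,
$$I(X;B'^nV)\le I(X;B'^n)+I(V;B'^n|X).$$
Without $V$ the channel is classical with capacity $t$, so the first term is at most $nt$.

For the second term, fix an input $\sum_j\sqrt{p_j}|j\rangle|\varphi_j\rangle$ with $j\in\mathbb Z_d^n$. Let $\omega_V$ be the state of the data registers before the noise is added. Its average is $\omega=\sum_jp_j|j\rangle\langle j|$. For this input,
$$\begin{aligned}I(V;B'^n)&\le\mathbb E_V\,D(\omega_V\|\omega)\\&\le\log\sum_{j,l}\sqrt{p_jp_l}\;\mathbb E_V|\langle\varphi_l|V_l^\dagger V_j|\varphi_j\rangle|^2\\&\le\log\sum_{j,l}\sqrt{p_jp_l}\,D^{-\mathrm{dist}(j,l)}\\&\le n\log\big(1+(d-1)/D\big).\end{aligned}$$
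Here dist is the Hamming distance. The first inequality is data processing. The second bounds relative entropy by the sandwiched Rényi divergence of order two [27] and uses concavity of the logarithm. The third holds because the average completely depolarizes the shield wherever $j$ and $l$ differ. The last bounds a quadratic form by the norm of its matrix, which is an $n$th tensor power.

Taking $D$ large proves the bound on $C(\mathcal N)$. The inclusions follow from the facts recalled in Section 2. ∎

### 7.2 Weak channels

Theorem 1 gives no information when $C_E$ itself tends to zero, since its conclusion then holds with $d=1$. In this regime we can improve the general bound $Q\le P\le C_E/2$ (see [6]) from linear to almost quadratic.

**Theorem 3.** *If $0<c\equiv C_E(\mathcal N)\le1/2$, then*
$$Q(\mathcal N)\le P(\mathcal N)\le4c^2\log(2/c).$$

Such a channel has $P+S\le4c^2\log(2/c)$ throughout its private dynamic region. Up to this error, the region has the form that Wilde and Hsieh found for entanglement-breaking channels [4].

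*Proof.* We first show that Eve can almost recover the input, following the minimax argument of [28]. Let $\mathcal K$ be the set of operators $M$ on $A'$ for which $\mathcal R\circ\mathcal N^c-M(\cdot)M^\dagger$ is completely positive for some channel $\mathcal R^{E\to A'}$. This set is compact and convex.

For a pure input $\phi^{RA'}$, the root fidelity between $\rho_{RB}$ and $\rho_R\otimes\rho_B$ is at least $2^{-I(R;B)/2}\ge1-c/2$. Let $\sigma^{B\bar B}$ purify $\rho_B$, with $\bar B$ sufficiently large. Uhlmann's theorem gives an isometry $V^{E\to A'\bar B}$ such that $M=\langle\sigma|VU_{\mathcal N}$ satisfies $\mathrm{Re}\,\mathrm{Tr}\{\phi^{A'}M\}\ge1-c/2$. This $M$ lies in $\mathcal K$.

By the minimax theorem, a single $M\in\mathcal K$ works for all inputs. Its singular values then lie in $[1-c/2,1]$. Absorbing its polar unitary into $\mathcal R$, we obtain
$$\mathcal F\equiv\mathcal R\circ\mathcal N^c=(I-T)(\cdot)(I-T)+\mathcal F_0,\qquad0\le T\le c/2,$$
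with $\mathcal F_0$ completely positive. Expanding the products shows that $\mathrm{id}+\mathcal P_1=\mathcal F+\mathcal P_2$, where
$$\mathcal P_1=\tfrac1c\left(\tfrac c2-T\right)(\cdot)\left(\tfrac c2-T\right)+T(\cdot)T+\mathcal F_0,\qquad\mathcal P_2=\tfrac1c\left(\tfrac c2+T\right)(\cdot)\left(\tfrac c2+T\right).$$
Trace preservation gives $\mathcal P_1^\dagger(I)=\mathcal P_2^\dagger(I)\le cI$. Adding the same completely positive map to both sides therefore yields channels $\mathcal F_1,\mathcal F_2$ with
$$(1-p)\,\mathrm{id}+p\mathcal F_1=(1-p)\mathcal F+p\mathcal F_2,\qquad p=\frac c{1+c}.\tag{25}$$

Fix a state on $UWA'$. For a channel $\mathcal M$ on $A'$, let $f(\mathcal M)\in[0,c]$ be the value of $I(U;B|W)$ after $\mathcal N\circ\mathcal M$. Let a bit $X$, equal to one with probability $p$, select between two channels $\mathcal M_0$ and $\mathcal M_1$. This bit is independent of $UW$, so (6) gives
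$$0\le(1-p)f(\mathcal M_0)+pf(\mathcal M_1)-f\big((1-p)\mathcal M_0+p\mathcal M_1\big)\le I(X;UWB).\tag{26}$$

Let $F$ be the root fidelity of the two conditional states on $UWB$. If $X$ were uniform, the mutual information would be at least $1-F$ by [29] and at most $c$ by (1). Hence $F\ge1-c$.

For the biased bit, replace the two states by purifications with overlap $F$, as in [30]. This gives $I(X;UWB)\le H_2(\lambda)$, where $\lambda\le1/2$ and
$$\lambda(1-\lambda)=p(1-p)(1-F^2)\le2cp(1-2cp).$$
Thus $I(X;UWB)\le H_2(2cp)$. We conclude that
$$\begin{aligned}I(U;B|W)-I(U;E|W)&\le f(\mathrm{id})-f(\mathcal F)\\&\le c^2+(1+c)H_2(2cp)\\&\le c^2+2c^2\log\frac{e(1+c)}{2c^2}\\&\le4c^2\log(2/c).\end{aligned}$$
The first inequality holds because $\mathcal F$ factors through Eve's system. The second follows by applying (26) to both sides of (25). The third uses $H_2(x)\le x\log(e/x)$, and the last uses $c\le1/2$. Applying this bound to every summand of (5) proves the theorem. ∎

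## 8 Conclusion

Noisy channels can approximate the private dynamic region of a noiseless private channel at every rate. They can approximate the quantum dynamic region of a noiseless quantum channel only when the rate is the logarithm of an integer. This failure of the Collins–Popescu analogy is not visible in the form of the two capacity theorems. It appears when one asks which regions channels can actually have.

Several questions remain. Our proof of Theorem 1 gives no explicit value of $\epsilon$, and we do not know whether its single-use conclusion holds without the bound $L$. We also do not know the optimal exponent in Theorem 3. Finally, it is open whether either of the conditions $Q\approx C$ and $P\approx Q_E$ forces a similar integrality.

## Appendix A: Proofs

**Proof of Lemma 1.** We follow the method of [16]. Let $f\in[0,C_E(\mathcal N)]$ be the value of $I(U;B|W)$ as a function of the input state. For a mixture with weights $1-p$ and $p$, equation (6) shows that $f$ differs from the average of its two values by at most $H_2(p)$.

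Normalizing the negative and positive parts of $\rho-\sigma$ gives states $\rho_1,\sigma_1$ with
$$(1-p)\rho+p\rho_1=(1-p)\sigma+p\sigma_1,\qquad p=\frac\delta{1+\delta}.$$
Hence $(1-p)|f(\rho)-f(\sigma)|\le p\,C_E(\mathcal N)+2H_2(p)$. ∎

**Proof of Lemma 3.** We use the complex interpolation method from the theory of recovery maps [21]. All powers are taken on supports. The function
$$f(z)=\mathrm{Tr}\{\rho_{RB}^{1-z}\rho_{AB}^z\rho_A^{-z}\rho_R^z\}$$
is entire, and it is bounded on the strip $0\le\mathrm{Re}\,z\le1/2$. It satisfies $f(0)=1$ and $f'(0)=-I(WK;B|A)\ln2$.

For real $s$ we have $|f(is)|\le1$. With $Y_s=\rho_{AB}^{1/2+is}\rho_A^{-1/2-is}$, we also have
$$f(\tfrac12+is)=\big\langle\rho_{RB}^{1/2+is}\rho_R^{-is},\ Y_s\rho_R^{1/2}\big\rangle,\tag{27}$$
which is a Hilbert–Schmidt inner product of unit vectors. By the three-lines theorem, the harmonic function $h=1-\mathrm{Re}f$ is nonnegative on the strip. The Poisson formula gives, for $0<x<1/2$,
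$$h(x)\ge\int_{\mathbb R}\frac{\sin2\pi x}{\cosh2\pi s+\cos2\pi x}\,h(\tfrac12+is)\,ds .$$
Divide by $x$ and let $x\to0$. Fatou's lemma yields
$$\int_{\mathbb R}\frac{2\pi}{\cosh2\pi s+1}\,h(\tfrac12+is)\,ds\le I(WK;B|A)\ln2 .$$
By (8), we can choose $s=s_k\to0$ with $h(\frac12+is)\to0$. Put $X=Y_s\rho_B^{-is}$. Then (27) gives
$$\big\|X\rho_R^{1/2}-\rho_{RB}^{1/2+is}(\rho_R\otimes\rho_B)^{-is}\big\|_2\to0.\tag{28}$$

We next remove the imaginary powers. Let $\tau$ and $\omega$ be states with $D(\tau\|\omega)\le L$, with eigenvalues $\tau_a,\omega_b$ and eigenvectors $|a\rangle,|b\rangle$. Let the random variable $\ell$ equal $\ln(\tau_a/\omega_b)$ with probability $\tau_a|\langle a|b\rangle|^2$. Then $\mathbb E\ell\le L$ and $\mathbb Ee^{-\ell}\le1$, so $\mathbb E|\ell|\le L+2$. Consequently
$$\|\tau^{1/2+is}\omega^{-is}-\tau^{1/2}\|_2^2=2\,\mathbb E[1-\cos s\ell]\le2|s|(L+2).\tag{29}$$
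Since $I(R;B)\le L$, equations (28) and (29) give $\|X\rho_R^{1/2}-\rho_{RB}^{1/2}\|_2\to0$.

Expand $X=\sum_\alpha x_\alpha\otimes\eta_\alpha$. Then $\sum_\alpha x_\alpha^\dagger x_\alpha=\mathrm{Tr}_B\{X^\dagger X\}$ is the support projector of $\rho_A$. This proves the first claim.

For the second claim, note that $X\rho_A^{1/2}=\rho_{AB}^{1/2+is}(\rho_A\otimes\rho_B)^{-is}$, which approaches $\rho_{AB}^{1/2}$ by (29). The vectors $|X\rho_R^{1/2}\rangle$ and $|X\rho_A^{1/2}\rangle$ arise by applying the same map on $A$ to two purifications of $\rho_A$. They therefore have the same marginal on $AG$. ∎

**Proof of Lemma 4.** We combine the substate theorem [22] with convex splitting [23]. Put $\omega=\rho_R\otimes\rho_B$, so that $D(\rho_{RB}\|\omega)\le L$. For every $\eta>0$, the substate theorem provides a state $\tilde\rho$ with
$$\|\tilde\rho-\rho_{RB}\|_1\le\eta,\qquad\tilde\rho\le\lambda\omega,$$
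where $\lambda$ depends only on $L$ and $\eta$.

For an operator $\mu$ on $RB$, define
$$\mu^{(N)}=\frac1N\sum_{j=1}^N\mu^{RB_j}\otimes\bigotimes_{i\ne j}\rho_{B_i}.$$
Let $\Delta=\tilde\rho-\tilde\rho_R\otimes\rho_B$ and $\omega_N=\rho_R\otimes\rho_B^{\otimes N}$. Then
$$\|\Delta^{(N)}\|_1\le\|\omega_N^{-1/4}\Delta^{(N)}\omega_N^{-1/4}\|_2=N^{-1/2}\|\omega^{-1/4}\Delta\,\omega^{-1/4}\|_2\le2\sqrt{\lambda/N}.$$
The first inequality is Hölder's. The equality holds because $\mathrm{Tr}_B\Delta=0$ makes the $N$ summands orthogonal. The last inequality holds because $\tilde\rho$ and $\tilde\rho_R\otimes\rho_B$ are both states bounded by $\lambda\omega$. Hence
$$\|\rho_{RB}^{(N)}-\omega_N\|_1\le2\eta+2\sqrt{\lambda/N}.\tag{30}$$

The state $\rho_{RB}^{(N)}$ has the purification $t=N^{-1/2}\sum_jt_j$. Here $t_j$ is the product of a label $|j\rangle$, the vector $\psi^{RB_jE}$, purifications of $\rho_B$ on $B_i\bar B_i$ for $i\ne j$, and a fixed vector in $\bar B_j$. Let $E'$ consist of the label, $E$, and all the $\bar B_i$.

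The state $\tau^{RG}\otimes\rho_B^{\otimes N}$ extends $\omega_N$. Choose $\eta$ small and then $N$ large, depending only on $L$ and $\beta$. By (30) and Uhlmann's theorem, there is a channel $\Lambda_0^{E'\to G}$ such that $\tilde\tau\equiv\Lambda_0(t^{RE'})$ satisfies $\|\tilde\tau-\tau\|_1\le\beta$.

The Cauchy–Schwarz inequality gives $|t\rangle\langle t|\le\sum_j|t_j\rangle\langle t_j|$. After we trace out $B_1,\dots,B_N$, the right side equals $N$ times the product of $\psi^{RE}$ with a fixed state. Let $\Lambda$ append that state and then apply $\Lambda_0$. Then $\tilde\tau\le N\Lambda(\psi^{RE})$. ∎
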